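\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\win}{\operatorname{win}}

\begin{document}

\title{About the Outcomes of Biodiversity Experiments\\ in Networks of Chemostats}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which outcomes are possible when the $2^n-1$ combinations of $n$ species are grown on one nutrient in the same network of chemostats. There are only two constraints: mass is conserved, and no species is more abundant in a mixture than alone. Any data that satisfy them strictly are reproduced exactly by Monod species at globally attracting steady states. When the species are given, with growth curves that cross pairwise once and each of which is the highest somewhere, the network alone can impose any winner in every combination, and any ranking of the combinations by yield.\\
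{\bf Key-words.} Chemostat, gradostat, biodiversity, over-yielding, community assembly.
\end{abstract}

\section{Introduction}

The effect of biodiversity on an ecosystem is usually measured by growing various combinations of species in one environment, and comparing the mixtures with the monocultures (\cite{LH01}). One hopes to find rules that predict large communities from small ones (\cite{FHG17,S23}), and to infer from the data how the species interact. For both purposes one needs to know which outcomes plain competition for one resource can produce.

In a homogeneous environment, a mixture behaves like its best competitor (\cite{SW95,TLT97}). For Lotka--Volterra and related models, over-yielding has been tied to the conditions for coexistence (\cite{L04,BG06,CCN11}). Simulations of spatial models display several shapes of the relation between diversity and productivity (\cite{MML02,HHBR16}), and examples of cyclic dominance on a single resource are known for serial batch cultures with lag phases (\cite{MS18}). To our knowledge, the set of all outcomes that spatial structure allows has not been described.

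In bioprocess engineering the spatial structure is a design variable. Its effect has been analyzed for one species in small networks (\cite{HRG11}), and for several species in two tanks in series (\cite{RHM08}). The work closest to ours is that of Dochain, De Leenheer and Rapaport \cite{DLR12}. For two species whose growth curves cross once, they find two parallel tanks that convert more nutrient with one species in each tank than with either species in both. Space can thus cause transgressive over-yielding. This leads one to ask what else it can cause.

Here we answer this question for any number $n$ of species. No species is confined to a tank: all the members of a community are inoculated everywhere and compete freely, and the outcome is read at the outlet. In all the networks that we construct, it does not depend on the inoculated amounts. Suppose first that the species are given, that each pair crosses as in \cite{DLR12}, and that each species is the fastest at some nutrient level. We prove that a winner can be prescribed independently in each of the $2^n-1$ communities, with no more volume than a single chemostat (Theorem \ref{th-win}). Every ranking of the communities by yield also occurs, and among networks without recirculation the last assumption is necessary for this (Theorem \ref{th-rank}). If the species may be chosen too, we obtain a complete description. The $n2^{n-1}$ abundances measured in the experiment obey the mass balance and the absence of facilitation, and all data that satisfy these inequalities strictly are realized exactly (Theorem \ref{th-all}).

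These statements are in the spirit of Smale's theorem on competitive systems \cite{S76} and of Saari's theorem on voting paradoxes \cite{Sa89}. Two tools are borrowed. Convexity under mixing and the use of side-fed tubular reactors come from attainable region theory (\cite{GHC87,FH97}); we apply them to all the communities at once. The reduction to two communities is the lattice argument of the Stone--Weierstrass theorem (see \cite{BP75} for its algebraic form). We begin with the model and a class of stable networks, then treat given species, and finally arbitrary ones.

\section{The model}

Let $P=\{1,\dots,n\}$, $n\geq 2$, be the set of species. A \emph{community} is a nonempty subset $A$ of $P$. The growth functions $f_k$ are $C^1$ on $[0,+\infty)$, with $f_k(0)=0$ and $f_k'>0$. Rescaling the concentrations, we take the input concentration $S^{in}$ and all the yield coefficients equal to $1$. We write $|x|$ for the sum of the coordinates of $x$, $(e_k)$ for the canonical basis of $\mathbb R^n$, and
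$$
\Delta_A=\{x\in\mathbb R_+^n \;:\; |x|\leq 1,\ x_k=0 \text{ for } k\notin A\}.
$$

\subsection{One reactor}

Let $D_k^*=f_k(1)$. For a dilution rate $D\geq0$, the break-even concentration is $\lambda_k(D)=f_k^{-1}(D)$ if $D\leq D_k^*$, and $\lambda_k(D)=1$ otherwise. We set
$$
E_k(D)=(1-\lambda_k(D))\,e_k .
$$
The index $0$ stands for washout: $\lambda_0=1$ and $e_0=E_0=0$. On the invariant plane $S+|x|=1$, the chemostat equations read
\begin{equation}\label{chem}
\dot x_k=x_k\bigl(f_k(1-|x|)-D\bigr).
\end{equation}
Their flow $\varphi^D_t$ preserves each $\Delta_A$. With species $k$ alone, (\ref{chem}) is a scalar equation whose positive solutions tend to $E_k(D)$, for every $D\geq 0$.

We call $D>0$ \emph{regular} if it differs from all the $D_k^*$, and the numbers $\lambda_k(D)$ that are less than $1$ are distinct. Then $\win_D(A)$ denotes the species of $A$ with the smallest $\lambda_k(D)$ if this value is less than $1$, and $0$ otherwise. We also let $\win_D(\emptyset)=0$. We shall use the competitive exclusion principle (\cite{AM80,SW95}).

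\begin{proposition}\label{cep}
Let $D$ be regular and $k=\win_D(A)$. In the chemostat with the species of $A$, the equilibrium $(S,x)=(\lambda_k(D),E_k(D))$ attracts every solution with $x_j(0)>0$ for all $j\in A$, and its Jacobian matrix is Hurwitz.
\end{proposition}

\subsection{Several reactors}

A network consists of finitely many tanks of volumes $V_p>0$, with flow rates $q_{pr}\geq0$ from tank $r$ to tank $p\neq r$. Tank $p$ receives a flow $q_{p0}$ of sterile fresh medium and sends a flow $q_{0p}$ to the outlet. A flow $q_{00}$ may bypass all the tanks. The flows are balanced,
$$
q_p:=q_{p0}+\sum_r q_{pr}=q_{0p}+\sum_r q_{rp},
$$
and every tank is joined to the outlet by a directed path. The equations are
\begin{equation}\label{net}
\begin{aligned}
V_p\dot S_p&=q_{p0}+\sum_r q_{pr}S_r-q_pS_p-V_p\sum_k f_k(S_p)x_{pk},\\
V_p\dot x_{pk}&=\sum_r q_{pr}x_{rk}-q_px_{pk}+V_pf_k(S_p)x_{pk}.
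\end{aligned}
\end{equation}
The sums $S_p+\sum_kx_{pk}$ solve a stable linear compartmental system, and tend to $1$. The total flow rate is $Q=q_{00}+\sum_pq_{p0}>0$, the total volume is $V=\sum_pV_p$, and the \emph{residence time} is $V/Q$. The concentration of species $k$ at the outlet is $Q^{-1}\sum_pq_{0p}x_{pk}$. A network is \emph{acyclic} if its tanks can be numbered so that $q_{pr}>0$ implies $r<p$.

\begin{definition}
A network is \emph{stable} if, for every community $A$, the system (\ref{net}) restricted to the species of $A$ has an asymptotically stable equilibrium that attracts all the solutions with $x_{pk}(0)>0$ for all $p$ and all $k\in A$. Let $X(A)\in\Delta_A$ be the vector of outlet concentrations at this equilibrium. The family $X=(X(A))_A$ is the \emph{table} of the network.
\end{definition}

We regard a table as a point of $\mathbb R^{n2^{n-1}}$, with coordinates $X_k(A)$, $k\in A$. The \emph{yield} of $A$ is $|X(A)|$. The nutrient left at the outlet, which is the criterion of \cite{DLR12}, equals $1-|X(A)|$.

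\subsection{Cascades}

Let $\rho(\xi)=(-\sum_kf_k(S)x_k,f_1(S)x_1,\dots,f_n(S)x_n)$ be the reaction term at $\xi=(S,x)$. Let $L$ bound the Euclidean operator norm of its Jacobian matrix on the convex set $\{\xi\geq0 : |\xi|\leq2\}$.

\begin{definition}
A \emph{cascade} is an acyclic network in which every tank is either a \emph{source}, which receives only fresh medium and has a regular dilution rate $q_p/V_p$, or a \emph{fast tank}, for which $q_p/V_p>L$. The network reduced to a bypass is a cascade.
\end{definition}

\begin{lemma}\label{lem-stable}
Every cascade is stable.
\end{lemma}

\begin{proof}
Fix $A$ and proceed from upstream to downstream. Proposition \ref{cep} applies to the sources. A fast tank obeys $\dot\xi=D(u(t)-\xi)+\rho(\xi)$ with $D>L$. By induction, its input $u(t)$ has a limit $u$, with $|u|=1$, that does not depend on the positive inoculum. For the constant input $u$, the simplex $|\xi|=1$ is compact, convex and forward invariant, so it contains an equilibrium $\xi^*$. For large $t$ one has $|\xi|\leq2$, and therefore
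$$
\tfrac12\tfrac{d}{dt}\|\xi-\xi^*\|^2\leq-(D-L)\|\xi-\xi^*\|^2+D\,\|u(t)-u\|\,\|\xi-\xi^*\| .
$$
Thus $\xi(t)\to\xi^*$. The matrix $-DI+\rho'(\xi^*)$ is Hurwitz because $D>L$. The Jacobian matrix of the network is block triangular, so it is Hurwitz too.
\end{proof}

For $\tau\in(0,+\infty]$, let $R_\tau$ be the set of tables of the cascades with $V/Q<\tau$, and let $K_\tau$ be its closure. The flow of (\ref{chem}) acts on tables by $(\varphi_t^DX)(A)=\varphi^D_t(X(A))$. The next Lemma turns the transients of one chemostat into steady states of a cascade.

\begin{lemma}\label{lem-flow}
The sets $R_\tau$ and $K_\tau$ are convex and contain $0$. If $X\in K_\tau$ and $D,t\geq0$, then $\varphi^D_tX\in K_{\tau(t)}$, where $\tau(\cdot)$ solves $\dot\tau=1-D\tau$ with initial value $\tau$ (and $\tau(t)=\infty$ if $\tau=\infty$). In particular, $\varphi_t^D$ preserves $K_{1/D}$.
\end{lemma}

\begin{proof}
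Multiplying all volumes and flow rates by one constant changes neither the table nor $V/Q$. Two cascades placed in parallel, with the fractions $\alpha$ and $1-\alpha$ of the flow, give the corresponding convex combination of their tables and of their residence times. The bypass gives $0$.

Take a cascade with table $X$, flow rate $Q$ and residence time $v<\tau$, and let $0<h<1/L$. Send its outflow, together with a flow $hDQ$ of fresh medium, into a new tank of volume $h(1+hD)Q$. This tank is fast. With $g_k(x)=x_kf_k(1-|x|)$, the new table and residence time satisfy
$$
X^+(A)=\frac{X(A)}{1+hD}+h\,g(X^+(A)),\qquad v^+=\frac{v}{1+hD}+h .
$$
Since $g$ is bounded and Lipschitz on $\Delta_P$, one has, uniformly in $X$,
$$
X^+(A)=X(A)+h\bigl(g(X(A))-DX(A)\bigr)+O(h^2).
$$
This is a consistent one-step scheme for (\ref{chem}). For $t>0$, append $N$ such tanks with $h=t/N$. As $N\to\infty$, the table tends to $\varphi_t^DX$. The residence time tends to the value at time $t$ of the solution of $\dot v=1-Dv$, which is less than $\tau(t)$. This proves the claim for $X\in R_\tau$, and it extends to $K_\tau$ by continuity of $\varphi_t^D$.
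\end{proof}

\section{Given species}

Throughout this section, every pair of species satisfies the crossing condition of \cite{DLR12}:
\begin{itemize}
\item[(H1)] For $i<j$ there is $S_{ij}\in(0,1)$ such that $f_i>f_j$ on $(0,S_{ij})$ and $f_i<f_j$ on $(S_{ij},1]$.
\end{itemize}
Then $D_1^*<\dots<D_n^*$, and all but finitely many $D>0$ are regular. We also consider the condition
\begin{itemize}
\item[(H2)] For every $k$ there is $S\in(0,1)$ such that $f_k(S)>f_j(S)$ for all $j\neq k$.
\end{itemize}
For $n=2$, it follows from (H1).

\subsection{Selection rules}

\begin{definition}
A \emph{rule} is a map $w$ that assigns to each community $A$ an element $w(A)\in A\cup\{0\}$. It is a \emph{choice} if it never takes the value $0$. It is \emph{feasible} if some $K_\tau$ with $\tau<\infty$ contains a table of the form $X(A)=c_Ae_{w(A)}$, with all $c_A>0$.
\end{definition}

Let $E_w(D)$ be the table $A\mapsto E_{w(A)}(D)$. With the convention $1/0=\infty$, one has
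\begin{equation}\label{feas}
w \text{ feasible}\quad\Longrightarrow\quad E_w(D)\in K_{1/D}\ \text{ for all } D\geq0 .
\end{equation}
Indeed, for $D'>D$, letting $t\to\infty$ in Lemma \ref{lem-flow} gives $E_w(D')\in K_{1/D}$, because $\tau(t)\to1/D'<1/D$. One then lets $D'$ decrease to $D$.

We fix a small rate $d>0$ and define the invasion rates
$$
\sigma(i,j)=f_i(\lambda_j(d))-d,\qquad i\in P,\ j\in P\cup\{0\}.
$$
As $d\to0$, $\sigma(i,j)$ tends to $0$ for $j\in P$, whereas $\sigma(i,0)$ tends to $D_i^*$. We may therefore assume that $\lambda_1(d),\dots,\lambda_n(d)$ are smaller than all the $S_{ij}$, and that
\begin{equation}\label{gap}
\max_{i,j\in P}\sigma(i,j)<\min_{i\in P}\sigma(i,0).
\end{equation}
Then $\lambda_1(d)<\dots<\lambda_n(d)<1$ and $d$ is regular. On $P\times P$, the function $\sigma$ is strictly decreasing in $i$, strictly increasing in $j$, and zero on the diagonal.

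\begin{lemma}\label{lem-op}
Let $w$ and $w'$ be feasible rules and let $D$ be regular. The following rules are feasible.
\begin{enumerate}
\item[(a)] \emph{Source:} $A\mapsto\win_D(A)$.
\item[(b)] \emph{Contest:} $A\mapsto\win_D(\{w(A),w'(A)\}\setminus\{0\})$.
\item[(c)] \emph{Cut-off} at $j\in P$: the rule $w^{\geq j}$, equal to $w$ where $w\geq j$ and to $0$ elsewhere.
\item[(d)] \emph{Invasion} of $w$ by $w'$, when $w'$ is a choice and $\theta>0$ is not a value of $\sigma$: the rule equal to $w'(A)$ if $\sigma(w'(A),w(A))>\theta$, and to $w(A)$ otherwise.
\item[(e)] \emph{Filling}, when $w'$ is a choice: the choice $w\triangleright w'$, equal to $w$ where $w\neq0$ and to $w'$ elsewhere.
\item[(f)] The pointwise minimum and maximum of $w$ and $w'$, when both are choices.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Proposition \ref{cep}. For (b), apply $\varphi^D_t$ to $\frac12(E_w(d)+E_{w'}(d))\in K_{1/d}$ and let $t\to\infty$; the bound $\tau(t)$ on the residence time tends to $1/D$. Part (c) is trivial for $j=1$. For $j\geq2$, it is the contest of $w$ with itself at a regular $D\in(D^*_{j-1},D_j^*)$.

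For (d), we introduce the invader at a low density and stop at a time when only the quick invasions have succeeded. For $0<\eta<1$, let $t_\eta=\theta^{-1}\log(1/\eta)$ and
$$
X^\eta=\varphi^d_{t_\eta}\bigl((1-\eta)E_w(d)+\eta E_{w'}(d)\bigr)\in K_{1/d}.
$$
Fix $A$, and let $j=w(A)$, $i=w'(A)$ and $\lambda=\lambda_j(d)$. It suffices to show that, as $\eta\to0$, $X^\eta(A)$ tends to $E_i(d)$ if $\sigma(i,j)>\theta$, and to $E_j(d)$ otherwise. This is clear when $i=j$, so let $i\neq j$.

Take $\delta>0$ small and $\eta<\delta$. As long as $x_i\leq\delta$, the solution satisfies
$$
1-\lambda-2\delta\leq x_j\leq1-\lambda,\qquad\text{and hence}\qquad \lambda-\delta\leq S\leq\lambda+2\delta .
$$
For $j=0$ this is obvious, with $x_0=0$. For $j\in P$ it holds initially, and (\ref{chem}) gives $\dot x_j<0$ at the upper bound and $\dot x_j>0$ at the lower one. During this phase, $\dot x_i/x_i=\sigma(i,j)+O(\delta)$, with $x_i(0)=\eta(1-\lambda_i(d))$.

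If $\sigma(i,j)<\theta$ and $\delta$ is small, this rate is at most some $\theta'\in(0,\theta)$. For small $\eta$, the phase then lasts until $t_\eta$, and $x_i(t_\eta)\leq\eta^{1-\theta'/\theta}$. Since $\delta$ is arbitrary, $X^\eta(A)\to E_j(d)$.

If $\sigma(i,j)>\theta$ and $\delta$ is small, the rate is at least some $\theta'>\theta$. Then $x_i$ reaches $\delta$ at a time $t'_\eta\leq\log(1/\eta)/\theta'+O(1)$, so that $t_\eta-t'_\eta\to\infty$. As $\sigma(i,j)>0$, one has $\lambda_i(d)<\lambda_j(d)$. The states that involve only $i$ and $j$ and satisfy $x_i=\delta$ thus form a compact subset of the basin of the asymptotically stable equilibrium $E_i(d)$. Attraction is uniform on such a set, and $X^\eta(A)\to E_i(d)$.

Part (e) is (d) with $\theta$ between the two sides of (\ref{gap}). In (f), the minimum is the contest at the rate $d$. To get the maximum, start from $u=w$ and, for $j=1,\dots,n$ in turn, replace $u$ by $w^{\geq j}\triangleright((w')^{\geq j}\triangleright u)$. The step $j=\max(w(A),w'(A))$ gives $u(A)=j$, and the later steps leave this value unchanged.
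\end{proof}

\subsection{Winners}

We now assume (H2). The choice $m(A)=\min A$ is the source at the rate $d$. For each $k$, (H2) holds on an open set of values of $S$, so there is a regular $D=f_k(S)$ with $\win_D(P)=k$. Filling this source with $m$ gives a feasible choice $s_k$ such that
$$
s_k(A)=k\quad\text{whenever } k\in A .
$$
Consequently the choice $M(A)=\max A=\max_ks_k(A)$ is feasible as well.

\begin{lemma}\label{lem-cross}
Assume (H1) and (H2). Let $k<l$ and $i<j$, with $k\leq i$, $l\leq j$ and $(k,l)\neq(i,j)$. There is a regular $D$ such that $\win_D(\{i,j\})=i$ and $\win_D(\{k,l\})=l$.
\end{lemma}

\begin{proof}
For $a<b$ let $D_{ab}=f_a(S_{ab})=f_b(S_{ab})$. By (H1), the winner of $\{a,b\}$ is $a$ for $D<D_{ab}$, and $b$ for $D_{ab}<D<D_b^*$.

Let $a<b<c$. Condition (H2) for the species $b$ gives $S_{ab}<S_{bc}$. Thus $f_a=f_b>f_c$ at $S_{ab}$, and $f_c=f_b>f_a$ at $S_{bc}$. It follows that $S_{ab}<S_{ac}<S_{bc}$. Applying $f_a$ to the first inequality and $f_c$ to the second, we get $D_{ab}<D_{ac}<D_{bc}$. So $D_{ab}$ increases strictly with each index, and $D_{kl}\leq D_{kj}\leq D_{ij}$, with at least one strict inequality. Any regular $D$ slightly above $D_{kl}$ is suitable.
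\end{proof}

The key step is that any two communities can be driven in opposite directions by the same network.

\begin{lemma}\label{lem-two}
Assume (H1) and (H2). For any two distinct communities $A$ and $B$, there is a feasible choice $w$ with $w(A)=\min A$ and $w(B)=\max B$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the set of pairs $(w(A),w(B))$, where $w$ ranges over the feasible choices. Every contest or cut-off below is followed by a filling with $m$, so that the result is a choice. Write
$$
i=\min A,\quad j=\max A,\quad k=\min B,\quad l=\max B .
$$
We have to show that $(i,l)\in\Pi$. If $i=j$ we take $M$, and if $k=l$ we take $m$. Suppose now that $i<j$ and $k<l$.

\emph{Case 1: $l>j$.} The choice $M^{\geq l}\triangleright m$ gives $(i,l)$.

\emph{Case 2: $l\leq j$ and $k>i$.} Here $\sigma(i,j)>\sigma(k,l)>0$. The invasion of $M$ by $m$, with $\theta$ between these two numbers, gives $(i,l)$.

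\emph{Case 3: $l\leq j$, $k\leq i$ and $(k,l)\neq(i,j)$.} The contest of $m$ and $M$ at the rate provided by Lemma \ref{lem-cross} gives $(i,l)$.

\emph{Case 4: $(k,l)=(i,j)$.} We first claim that
\begin{equation}\label{spread}
(a,b)\in\Pi \text{ and } a<b\quad\Longrightarrow\quad (i,j)\in\Pi .
\end{equation}
Indeed $\sigma(a,j)>\sigma(b,j)\geq0$. An invasion of $M$ by a choice with values $(a,b)$ therefore gives $(a,j)$. Since $a<j$, the cut-off at $j$, filled with $m$, then gives $(i,j)$. Exchanging $A$ and $B$, we see likewise that $(j,i)\in\Pi$ as soon as $\Pi$ contains a pair with $a>b$.

Some species $c$ belongs to exactly one of $A$ and $B$, and $i<c<j$. The two values $s_c(A)$ and $s_c(B)$ are distinct. If $s_c(A)<s_c(B)$, we conclude by (\ref{spread}). Otherwise, there is a feasible choice $u$ with values $(j,i)$.
\begin{itemize}
\item If $c\in A$, then $\min(u,s_c)$ has values $(c,i)$. By Lemma \ref{lem-cross}, there is a rate at which $c$ wins $\{c,j\}$ and $j$ wins $\{i,j\}$. The contest with $M$ at this rate gives $(c,j)\in\Pi$.
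\item If $c\in B$, then $\max(u,s_c)$ has values $(j,c)$. There is a rate at which $i$ wins $\{i,j\}$ and $c$ wins $\{i,c\}$. The contest with $m$ at this rate gives $(i,c)\in\Pi$.
\end{itemize}
In both situations, (\ref{spread}) applies.
\end{proof}

\begin{theorem}\label{th-win}
Under (H1) and (H2), every choice is feasible. In particular, let $0<D<D_1^*$ and $\delta>0$, and select any species $w(A)$ in each community $A$. There exists a cascade with $V<Q/D$ whose table satisfies
$$
\|X(A)-E_{w(A)}(D)\|<\delta\qquad\text{for every community } A .
$$
\end{theorem}

\begin{proof}
For $A\neq B$, Lemma \ref{lem-two} provides a feasible choice $u_{AB}$ with $u_{AB}(A)=\max A$ and $u_{AB}(B)=\min B$. Given a choice $w$, let $w_A$ be the pointwise minimum of $s_{w(A)}$ and of all the $u_{AB}$, $B\neq A$. Then $w_A(A)=w(A)$, and $w_A(B)=\min B$ for $B\neq A$. Hence $w=\max_Aw_A$, and $w$ is feasible by Lemma \ref{lem-op}(f). The second statement follows from (\ref{feas}).
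\end{proof}

Thus, whichever community is inoculated, the outflow is as close as we wish to that of a single chemostat containing only the selected species. The other species may persist upstream, but only traces of them reach the outlet.

\subsection{Yields}

\begin{theorem}\label{th-rank}
Under (H1), the following statements are equivalent.
\begin{enumerate}
\item[(i)] Condition (H2) holds.
\item[(ii)] Let $X$ have positive entries $X_k(A)$, $k\in A$, and the same yield $|X(A)|=y\in(0,1)$ for all $A$. Then every point in a neighborhood of $X$ is the table of a cascade.
\item[(iii)] For every ordering $A_1,\dots,A_{2^n-1}$ of the communities, there is a stable acyclic network such that
$$
|X(A_1)|>|X(A_2)|>\dots>|X(A_{2^n-1})| .
$$
\end{enumerate}
\end{theorem}

By (ii), any real function $\Phi$ on the communities is realized exactly in the form $|X(A)|=y+\epsilon\,\Phi(A)$, for small $\epsilon>0$. At the same time, any positive proportions of the species can be prescribed in every community.

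\begin{proof}
(i)$\Rightarrow$(ii). Let $H$ be the subspace of the $Z\in\mathbb R^{n2^{n-1}}$ whose sums $|Z(A)|$ are all equal. The points $X$ described in (ii) form a relatively open subset $U$ of $H$. For $X\in U$, draw the species $w(A)$ independently, with probabilities $X_k(A)/y$. Then $X$ is the expectation of $yE_w(0)$. By Theorem \ref{th-win}, (\ref{feas}) and convexity, $U\subset K_\infty$.

In finite dimension, a convex set contains the interior of its closure. It is thus enough to show that each $X\in U$ is interior to $K_\infty$. If it is not, there is a nonzero linear form $\ell$ with $\ell\geq\ell(X)$ on $K_\infty$. The restriction of $\ell$ to $H$ has a local minimum at $X$, so it vanishes. Therefore
$$
\ell(Z)=\sum_Ac_A|Z(A)|,\qquad \sum_Ac_A=0,\qquad \ell\geq0\text{ on }K_\infty .
$$
Take any choice $w$ and let $B_j=\sum_{A:\,w(A)\geq j}c_A$, so that $B_1=0$. The rules $w$ and $w^{\geq j}$ are feasible. Using (\ref{feas}) and a summation by parts, we obtain
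$$
0\leq\ell\bigl(E_{w^{\geq j}}(0)\bigr)=B_j,\qquad
0\leq\ell\bigl(E_w(d)\bigr)=-\sum_{j=2}^nB_j\bigl(\lambda_j(d)-\lambda_{j-1}(d)\bigr).
$$
Since $\lambda_j(d)>\lambda_{j-1}(d)$, all the $B_j$ vanish. Hence $\sum_{A:\,w(A)=k}c_A=0$ for every $k$ and every choice $w$. Changing $w$ at a single community shows that $c_A=0$ whenever $A$ has at least two species. Then $c_{\{k\}}=0$ as well, which contradicts $\ell\neq0$.

(ii)$\Rightarrow$(iii). This is immediate from Lemma \ref{lem-stable}.

(iii)$\Rightarrow$(i). Suppose that (H2) fails for the species $k$, and consider the equilibrium of the community $P$ in a stable acyclic network. We claim that $k$ is absent from it. Otherwise, let $p$ be the first tank that contains $k$. It receives no inflow of $k$, so $f_k(S_p)=q_p/V_p$ and $0<S_p<1$. There is $j\neq k$ with $f_j(S_p)\geq q_p/V_p$. If the inequality is strict, $x_{pj}$ grows exponentially along any positive solution that converges to the equilibrium, which is absurd. If it is an equality, replace a small amount of $k$ in tank $p$ by the same amount of $j$. The tanks $1,\dots,p$ then remain at rest, which contradicts asymptotic stability.

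The equilibrium of $P$ is therefore an asymptotically stable equilibrium for the community $P\setminus\{k\}$. It attracts some positive solutions for that community, so $X(P)=X(P\setminus\{k\})$, and (iii) fails.
\end{proof}

\begin{remark}
In (iii), the total volume $V$ and flow rate $Q$ can be fixed in advance, as in \cite{DLR12}. Send a small fraction $\alpha$ of the flow through a scaled copy of the cascade, a fraction $\beta$ through a source that holds the remaining volume, and bypass the rest. The table is $\alpha X+O(\beta)$, which has the same ranking for small $\beta$.
\end{remark}

\begin{remark}
Large differences of yield can be imposed too. If $0=y_0\leq y_1\leq\dots\leq y_n\leq1$ and $w$ is a choice, the table $\sum_j(y_j-y_{j-1})E_{w^{\geq j}}(0)\in K_\infty$ has the yields $y_{w(A)}$. By convexity, and up to an arbitrarily small error, the monocultures can have the yields $y_k$ while each mixture $A$ independently has any yield between $y_{\min A}$ and $y_{\max A}$.
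\end{remark}

\section{Arbitrary species}

Let $T$ be the polytope of $\mathbb R^{n2^{n-1}}$ defined by
\begin{equation}\label{laws}
0\leq X_k(A)\leq X_k(\{k\})\quad(k\in A),\qquad |X(A)|\leq1,
\end{equation}
for all communities $A$. A point is interior to $T$ when all its entries are positive, all its yields are less than $1$, and $X_k(A)<X_k(\{k\})$ in every mixture $A$. The next result shows that (\ref{laws}) is the full list of constraints.

\begin{theorem}\label{th-all}\
\begin{enumerate}
\item[(a)] For any growth functions, the table of any stable network, acyclic or not, belongs to $T$.
\item[(b)] Let $C$ be a compact subset of the interior of $T$, and let $0<D<\mu$. There exist $n$ Monod species, with maximal growth rates as close to $\mu$ as we wish, such that every point of $C$ is exactly the table of a cascade with $V<Q/D$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) On the invariant set $S_p+x_{pk}=1$, the monoculture of $k$ obeys the cooperative system
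\begin{equation}\label{mono}
V_p\dot z_p=\sum_rq_{pr}z_r-q_pz_p+V_pf_k(1-z_p)z_p,\qquad 0\leq z_p\leq1 .
\end{equation}
At the equilibrium of a community that contains $k$, one has $S_p\leq1-x_{pk}$. The right-hand side of (\ref{mono}) is then nonnegative at $z_p=x_{pk}$. By Kamke's comparison theorem (\cite[Appendix B]{SW95}), the solution that starts from $z_p=1$ for all $p$ stays above this constant subsolution. It converges to the equilibrium of $\{k\}$, which gives $X_k(A)\leq X_k(\{k\})$. The other inequalities express that $X(A)\in\Delta_A$.

(b) Changing the time unit, we take $\mu=1$. For small $\varepsilon>0$, let
$$
f_k(S)=D_k^*\,\frac{(1+a_k)S}{a_k+S},\qquad a_k=\varepsilon^{\,n+1-k},\qquad D^*_k=1+k\eta,\qquad \eta=\varepsilon^{\,n+1}.
$$
These are Monod functions with $f_k(1)=D_k^*$, and their maximal growth rates tend to $1$ as $\varepsilon\to0$. For $i<j$, the ratio $f_i/f_j$ is strictly decreasing. Its limit at $S=0$ is equivalent to $a_j/a_i$, which is large, and its value at $S=1$ is less than $1$. So (H1) holds.

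Let $d_j=1+(j-\frac12)\eta$ and $y_{kj}=1-\lambda_k(d_j)$. Then $y_{kj}=0$ for $k<j$, and for $k\geq j$,
\begin{equation}\label{ykj}
y_{kj}=\frac{(1+a_k)(D_k^*-d_j)}{D_k^*a_k+D_k^*-d_j}\sim\Bigl(k-j+\frac12\Bigr)\varepsilon^k\qquad(\varepsilon\to0).
\end{equation}
Hence $y_{jj}>0$, and $y_{kj}/y_{jj}=O(\varepsilon)$ for all $k\neq j$. In particular, $j$ is the fastest species at $S=\lambda_j(d_j)$, so (H2) holds. By Theorem \ref{th-win} and (\ref{feas}),
$$
E_w(d_j)\in K_{1/d_j}\subset K_{1/D}\qquad\text{for every choice } w \text{ and every } j .
$$

Fix $X$ in the interior of $T$. We first produce a highly diluted copy of $X$. For each $j$, take a random choice $w$ such that, for every $A$ containing $j$, the event $w(A)=j$ has probability $X_j(A)/X_j(\{j\})$. This is possible because the ratio is at most $1$, and equals $1$ for $A=\{j\}$. Let $Z^j$ be the expectation of
$$
\frac{\eta\,X_j(\{j\})}{y_{jj}}\;E_w(d_j).
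$$
By (\ref{ykj}), the scalar factor is less than $1$ for small $\varepsilon$, so $Z^j\in K_{1/D}$. One has $Z^j_j(A)=\eta X_j(A)$ for $A\ni j$, and all the other entries of $Z^j$ are $O(\eta\varepsilon)$. Therefore
$$
Z=\frac1n\sum_jZ^j=\frac\eta n\,\bigl(X+O(\varepsilon)\bigr)\in K_{1/D}.
$$

We now amplify this copy. Let $t=\log(n/\eta)/(1-D)$, so that $\varepsilon t\to0$. Let $x(\cdot)$ be the solution of (\ref{chem}) starting from $Z(A)$. Since $f_k\leq1+n\eta$ on $[0,1]$,
$$
x_k(s)\leq Z_k(A)\,e^{(1-D+n\eta)t}=X_k(A)+o(1)\qquad\text{for } 0\leq s\leq t .
$$
For small $\varepsilon$, the nutrient thus stays above $c=(1-|X(A)|)/2>0$ on $[0,t]$. For $S\geq c$ one has $f_k(S)\geq S/(a_k+S)\geq1-\varepsilon/c$, and so
$$
x_k(t)\geq Z_k(A)\,e^{(1-D-\varepsilon/c)t}=X_k(A)+o(1).
$$
Thus $\varphi_t^DZ\to X$. As $\varphi_t^DZ\in K_{1/D}$ by Lemma \ref{lem-flow}, the distance from $X$ to $R_{1/D}$ tends to $0$ with $\varepsilon$.

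Finally, choose finitely many interior points of $T$ whose convex hull contains $C$ in its interior. The hull still contains $C$ when these points are moved slightly. For small $\varepsilon$ they can all be moved into $R_{1/D}$, which is convex. Hence $C\subset R_{1/D}$.
\end{proof}

\begin{remark}
In the original units, the constraint $|X(A)|<1$ is met by taking $S^{in}$ large. So any positive biomass data in which every species is less abundant in each mixture than alone are reproduced exactly.
\end{remark}

\begin{remark}
No fixed set of species satisfying (H1) realizes the whole interior of $T$. Indeed, let $i<j$, and let $z$ be the equilibrium of $i$ alone. Then $(1-S_{ij})z$ is a subsolution of (\ref{mono}) for the species $j$, because $f_j\geq f_i$ on $[S_{ij},1]$. Every stable network thus satisfies $|X(\{j\})|\geq(1-S_{ij})|X(\{i\})|$. This is why statement (ii) of Theorem \ref{th-rank} is local, and why the species in Theorem \ref{th-all} depend on $C$.
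\end{remark}

\section{Numerical examples}

Consider the three Monod functions
$$
f_1(S)=\frac{5S}{1+15S},\qquad f_2(S)=\frac{5S}{2+10S},\qquad f_3(S)=\frac{S}{1+S}.
$$
They cross at $S_{12}=0.2$, $S_{13}=0.4$ and $S_{23}=0.6$, and satisfy (H1) and (H2). One can take $d=0.1$. The break-even concentrations are then $1/35$, $1/20$ and $1/9$, and
$$
\sigma(1,2)=\frac3{70}\simeq0.043,\qquad\sigma(2,3)=\frac{11}{140}\simeq0.079,\qquad\sigma(1,3)=\frac{13}{120}\simeq0.108 .
$$
The invasion of $M$ by $m$ with $\theta=0.09$ selects $2$ in $\{1,2\}$, $3$ in $\{2,3\}$ and $1$ in $\{1,3\}$. Pairwise experiments in the corresponding cascades show a rock--paper--scissors cycle at the outlet.

Keep now only the species $1$ and $3$. For any two choices $w$ and $w'$, the table
$$
0.9\,E_w(d)+0.1\,E_{(w')^{\geq3}}(0)
$$
is a limit of tables of cascades. Table \ref{tab} gives two instances. The monocultures perform in the same way in both. In the first one the mixture leaves about a quarter of the nutrient left by the best monoculture, and in the second it is worse than both monocultures.

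\begin{table}[h]
\begin{center}
\begin{tabular}{cc|c|c|c}
$w(\{1,3\})$ & $w'(\{1,3\})$ & $A=\{1\}$ & $A=\{3\}$ & $A=\{1,3\}$\\
\hline
$1$ & $3$ & $0.126$ & $0.100$ & $0.026$\\
$3$ & $1$ & $0.126$ & $0.100$ & $0.200$
\end{tabular}
\caption{Nutrient concentration $1-|X(A)|$ at the outlet.}\label{tab}
\end{center}
\end{table}

\section{Conclusion}

Competition for one nutrient in a network of chemostats imposes the inequalities (\ref{laws}) on a biodiversity experiment and, up to their boundary cases, nothing else. Over-yielding, under-yielding, cyclic dominance and interactions of any order are all compatible with it. Unless the spatial structure is known, such observations at the outlet do not prove that a second resource, cross-feeding or interference is involved. Even for known growth curves satisfying (H1) and (H2), the winners in all the other communities say nothing about the winner in a given one. For the engineer, the same results mean that hydraulics alone can select the species that dominates the outflow.

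Our cascades may have very many tanks, and we have given no estimate of their number. It would be useful to know which tables a few tanks can produce, and whether recirculation allows (H2) to be weakened in Theorem \ref{th-rank}.

\end{document}
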